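# Oracle selection in Cox's model with an arbitrary relative risk: statistical and computational thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle theory for high-dimensional Cox regression prescribes the form of the relative risk and restricts the correlation among covariates. We determine what is possible without either assumption when the covariates are updated at random times. The relative risk is any bounded function of $s$ out of $p$ covariates and of an unobserved frailty. The covariate values may be dependent, nonstationary and confounded with the frailty. Suppose that an update of each relevant covariate changes the relative risk by at least $\gamma$ in mean square. Then exact selection is possible with order $s^3\log p/\gamma^2$ subjects. For $p\ge s^2$ this order is necessary, even with independent covariates and no frailty. For baseline covariates no sample size suffices. When $\gamma\ge1/s$, a polynomial-time algorithm succeeds with $s^4\log p/\gamma^2$ subjects, up to powers of $\log s$. Lower bounds for statistical query algorithms and for low-degree statistics show that the fourth power cannot be improved within these classes.

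## 1. Introduction

Variable selection with censored outcomes is well understood when the log relative risk is linear. Tibshirani (1997) and Fan and Li (2002) brought LASSO and SCAD to Cox's model. Bradic, Fan and Jiang (2011) took the theory to nonpolynomial (NP) dimensionality, with $s=O(n^\alpha)$ relevant covariates among $p$ time-dependent ones and $\log p=O(n^\beta)$. They proved a strong oracle property: with probability tending to one, a penalized estimator equals the estimator that knows the relevant set. Their guiding question was which restrictions on dimension and correlation allow such an estimator to exist and to be found. Huang et al. (2013) and Kong and Nan (2014) later obtained oracle inequalities for the LASSO, and Bradic and Song (2015) treated additive models. All of these results specify the form of the relative risk, constrain the design and exclude unmeasured confounding.

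Dropping the functional form is usually very expensive. In nonparametric regression, Comminges and Dalalyan (2012) showed that consistent selection requires $s=O(\log n)$, even for smooth functions. With an unmeasured confounder, the relevant set is not identified at all.

We show that both obstacles disappear in Cox's model if the times at which covariates change are random and exogenous, and we find the resulting thresholds. For a fixed signal strength, $s\asymp n^\alpha$ and $\log p\asymp n^\beta$, the results are as follows.

* The strong oracle property is attainable if $3\alpha+\beta<1$ and unattainable if $3\alpha+\beta>1$ (Theorems 4.1 and 4.2).
* It is attainable in time polynomial in $n$ and $p$ if $4\alpha+\beta<1$ (Theorem 5.1).
* If $4\alpha+\beta>1$, statistics of degree $O(\log p)$ fail at an associated testing problem. If $4\alpha>1$, statistical query algorithms need superpolynomially many queries to select the model (Theorem 5.2).

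The mechanism is convexity. Suppose that a subject's relative risk moves from $V$ to $V'$ during a short window. Let $\Lambda$ be the cumulative baseline hazard of the window, and $x$ the part accrued before the move. The subject survives the window with probability $e^{-\Lambda V'}e^{x(V'-V)}$. The second derivative in $x$ carries the factor $(V'-V)^2$, so harmful and protective changes cannot cancel when subjects are pooled. Our procedures detect this convexity, and never look at the covariate values.

Several earlier ideas are related. Selection of survivors by frailty goes back to Vaupel, Manton and Stallard (1979). Abbring and van den Berg (2003), Brinch (2007) and Richardson and van den Berg (2013) used variation over time to identify mixed hazard models and treatment effects in fixed dimension. Comparing the timing of exposures among cases is the idea of Maclure (1991). In learning theory, random walks make functions of few variables easier to learn [Bshouty et al. (2005), Cornacchia, Mikulincer and Mossel (2026)], but there a response is seen at every step. Bresler, Gamarnik and Shah (2018) and Gaitonde, Moitra and Mossel (2024) learned graphical models from observed random updates. We borrow their use of windows with no interfering update, and the latter authors' use of a squared effect to prevent cancellation. These methods compare responses before and after an update, whereas a subject here supplies one censored event time.

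### 1.1. Model setup

We follow $n$ independent, identically distributed subjects over $[0,1]$. A subject has an unobserved random element $U$, taking values in any measurable space, and counting processes $N_1,\dots,N_p$, called clocks. The covariate $X_j(t)$ can change only when $N_j$ jumps. Such a jump is an *update* of $j$, whether or not the value changes. Given $U$ and the clocks, the failure time $T$ has hazard

$$\lambda_0(t)\,f(X_S(t),U),\qquad |S|=s\ge1, \tag{1}$$

where $\lambda_0$, $f$ and $S$ are unknown. With censoring time $C$, put $Z=T\wedge C$ and $\delta=1\{T\le C\}$. We observe $(Z,\delta)$ if $Z\le1$, and we observe the covariates and clocks up to $Z\wedge1$.

Let $w(t)$ be the word that lists, in order, the indices of the updates in $S$ up to time $t$.

**Condition 1.**

(i) The clocks are independent Poisson processes with unknown rates $\nu_j$, and are independent of $U$.

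(ii) $X_S(t)$ is a function of $U$ and $w(t)$.

(iii) $C\in(0,\infty]$ is a function of $U$.

The element $U$ may contain frailties, baseline covariates and all the randomness used to generate new values. For example, one may take $X_j(t)=x_{j,N_j(t)}$, where the array $(x_{jk})$, the frailty and $C$ have any joint law. Relevant covariates may also react to one another. The values of irrelevant covariates are unrestricted, so they may copy relevant ones at each update.

Condition 1 does impose restrictions that the papers on penalized partial likelihood do not. Timing must be exogenous, and a covariate whose updates influence the relevant covariates must itself be counted in $S$.

**Condition 2.** For a known constant $K\ge5$:

(i) $0\le f\le K$ and $P(Z>1)\ge1/K$;

(ii) $\lambda_0$ is $K$-Lipschitz with values in $[1/K,K]$;

(iii) $\nu_j\le K$ for all $j$, and $\nu_j\ge 1/K$ for $j\in S$.

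No smoothness of $f$ is assumed. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$. Throughout, $p\ge2$, $0<\gamma\le1$ and $0<\varepsilon\le1/2$.

### 1.2. Counting process representation

Write $V(w)$ for the relative risk after the word $w$; it is a function of $U$. Let $\mathcal G_t$ be generated by $U$ and the clocks up to time $t$, and put $\nu_S=\sum_{k\in S}\nu_k$. Then

$$Y(t):=P(Z>t\mid U,N)=1\{C>t\}G(t),\qquad G(t)=\exp\Big\{-\int_0^t\lambda_0(u)V(w(u))\,du\Big\}. \tag{2}$$

Let $wj$ denote $w$ followed by $j$. The signal strength of $j\in S$ is

$$\gamma_j=2\int_0^{1/2}E\big[1\{C>1\}\Delta_j(t)^2\big]\,dt,\qquad \Delta_j(t)=V(w(t)j)-V(w(t)).$$

Suppose, for instance, that the covariates are independent and redrawn from their marginal laws at each update, with no frailty or censoring. Then $\gamma_j=2E\operatorname{var}\{f(X_S)\mid X_{-j}\}$, twice the measure of relevance used by Comminges and Dalalyan (2012).

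Let $\mathcal P(s,\gamma)$ be the class of models satisfying Conditions 1 and 2 with $|S|=s$ and $\min_{j\in S}\gamma_j\ge\gamma$.

It is convenient to see the clocks on all of $[0,1]$. This can be arranged without knowing the rates. Keep $n_0=\lfloor n/(4K)\rfloor$ subjects and concatenate the observed clocks of the others. Cut the result into pieces of unit length. Continue the clocks of the $i$th kept subject after $Z_i$ with the increments of the $i$th piece. If fewer than $n_0$ pieces are available, select no variables.

To justify this, generate $T$ from an independent exponential variable. Then $Z\wedge1$ is a stopping time for the filtration generated by that variable and $\mathcal G_t$, and the clocks are Poisson in this filtration. By the strong Markov property, the concatenation, extended by an independent copy of the clocks, is again a Poisson process with rates $\nu_j$. By the same property, the completed clocks and the outcome have the same joint law as the true clocks and the outcome.

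There are at least as many pieces as there are other subjects with $Z>1$. By Chernoff's bound, the supply is short with probability at most $e^{-n/(16K)}$, which is below $\varepsilon/2$ at the sample sizes in our upper bounds. From now on, we treat the clocks as observed on $[0,1]$ and prove the upper bounds with error $\varepsilon/2$. Replacing $n$ by $n_0$ affects only constants.

### 1.3. Choice of the scores

A *resolution* is a number $m\in\{2,4,8,\dots\}$ with $m\le n$. Put $h=1/m$, $t_l=lh$ and $I_l=(t_{l-1},t_l]$. For $0<\theta\le1$, let $I_l^\theta=(t_l-\theta h,t_l]$. When $Z\in I_l$, write $I=I_l$ and $I^\theta=I_l^\theta$.

On $(0,1]$ define

$$g_1(u)=2\cdot1\{u>1/2\}-1,\qquad g_2(u)=2\cdot1\{1/4<u\le3/4\}-1.$$

For an interval $J=(t,t+x]$, let $W_j^{(r)}(J)=g_r(u)$ if $N_j$ has exactly one point in $J$, located at $t+ux$. Otherwise let $W_j^{(r)}(J)=0$.

We use two families of *scores*, all set to zero when $Z>1$. For $j\in A\subseteq\{1,\dots,p\}$ and $r=1,2$, let

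$$\zeta^{(r)}_{A,j}=W_j^{(r)}(I)\,1\{N_k(I)=0\text{ for all }k\in A\setminus\{j\}\}.$$

For $\theta\in\{1/m,2/m,\dots,1\}$, let

$$\xi^\theta_{jj}=W_j^{(2)}(I^\theta),\qquad \xi^\theta_{jk}=W_j^{(2)}(I^\theta)\,1\{N_k(I^\theta)\ge1\}\quad(k\ne j).$$

For any score $\zeta$, put

$$\mu(\zeta)=\max_{e\in\{0,1\}}\ \sup_{y\le1}\big|E[\zeta\,1\{Z\le y,\delta=e\}]\big|,\qquad v(\zeta)=E|\zeta|.$$

In particular, $|E\zeta|\le2\mu(\zeta)$ and $|E[\zeta1\{Z\in I_l\}]|\le4\mu(\zeta)$. Let $\hat\mu$ and $\hat v$ be the sample versions. A score is *significant* if

$$\hat\mu(\zeta)>\kappa_m\sqrt{\hat v(\zeta)/n},\qquad\text{where}\quad 4e^{-\kappa_m^2/2}=\eta_m:=\frac{\varepsilon}{32p^2m^2}.$$

Section 2 shows that the scores identify relevant covariates, and Section 3 controls their fluctuations. Section 4 gives the statistical threshold and Section 5 the computational one.

## 2. Identification

We begin with two elementary bounds. Let $E_l$ be an event determined by the clocks inside $I_l$. Since $C$ is independent of the clocks and the hazard is at most $K^2$,

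$$P(Z\in I_l,\,E_l)\le P(E_l)\{P(C\in I_l)+K^2h\}.$$

Summing over $l$ gives

$$v(\zeta^{(r)}_{A,j})\lesssim h,\qquad v(\xi^\theta_{jj})\lesssim h,\qquad v(\xi^\theta_{jk})\lesssim h^2\quad(k\ne j). \tag{3}$$

Next let $m\ge s$, and put $\gamma_{jl}=E[1\{C>1\}\Delta_j(t_l)^2]$. For $t\in I_l$, the event that $(t,t_l]$ contains no relevant update is independent of $\mathcal G_t$ and has probability at least $e^{-K}$. On this event $\Delta_j(t_l)=\Delta_j(t)$. Integrating over $t\le1/2$ gives

$$h\sum_{l=1}^{m/2}\gamma_{jl}\gtrsim\gamma_j. \tag{4}$$

**Theorem 2.1.** *Under Conditions 1 and 2, there is $m_0=m_0(K)$ such that, for $m\ge\max(s,m_0)$ and $j\in S$,*

$$\max_{r=1,2}\mu(\zeta^{(r)}_{S,j})\gtrsim h^2\gamma_j.$$

*Proof.* Denote the left side by $\mu$. Let $E_l$ be the event that $I_l$ contains exactly one relevant update and that it is an update of $j$. Its probability is $\pi=\nu_jhe^{-h\nu_S}\asymp h$. Given $E_l$, the relative position $u$ of the update is uniform. Both $E_l$ and $u$ are independent of $\mathcal G_{t_{l-1}}$.

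Put $\Lambda_l(u)=\int_{t_{l-1}}^{t_{l-1}+uh}\lambda_0(t)\,dt$. By (2),

$$\phi_l(u):=P(Z>t_l\mid E_l,u)=F_l(\Lambda_l(u)),$$

where, for $0\le x\le\Lambda_l(1)$,

$$F_l(x)=E\Big[1\{C>t_l\}\,G(t_{l-1})\exp\{-\Lambda_l(1)V(w(t_{l-1})j)+x\Delta_j(t_{l-1})\}\Big].$$

The factor multiplying the indicator lies in $[e^{-K^2},1]$. With $b_l=E[1\{C>t_l\}\Delta_j(t_{l-1})^2]$, it follows that

$$e^{-K^2}b_l\le F_l''\le b_l. \tag{5}$$

The probability $P(Z>t_{l-1}\mid E_l,u)$ does not depend on $u$, and $\int g_r=0$. Hence

$$E[\zeta^{(r)}_{S,j}1\{Z\in I_l\}]=-\pi\int_0^1g_r\phi_l.$$

The derivative $\phi_l'$ is Lipschitz, so integration by parts gives

$$\int_0^1g_1\phi_l=\int_0^1k_1\phi_l',\qquad -\int_0^1g_2\phi_l=\int_0^1k_2\phi_l''. \tag{6}$$

Here $k_1(u)=\min(u,1-u)$, and $k_2$ solves $k_2''=-g_2$ with $k_2=k_2'=0$ at both endpoints. Both kernels are nonnegative, with $\int k_1=1/4$ and $\int k_2=1/32$.

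Let $d_l=\max|F_l'|$. By (5), $F_l'$ varies by at most $Khb_l$. If $d_l>2Khb_l$, then $F_l'$ has constant sign and $|F_l'|\ge d_l/2$. Since $\Lambda_l'\ge h/K$, the first identity in (6) then gives $4\mu\ge\pi hd_l/(8K)$. In either case,

$$d_l\le2Khb_l+\frac{32K\mu}{\pi h}. \tag{7}$$

Put $c_0=K^{-2}e^{-K^2}$. Almost everywhere,

$$\phi_l''=F_l''(\Lambda_l)(\Lambda_l')^2+F_l'(\Lambda_l)\Lambda_l''\ge h^2(c_0b_l-Kd_l).$$

Sum the second identity in (6) over $l$, and use (7) and $mh=1$. This yields

$$2\mu\ge\frac{\pi h^2}{32}(c_0-2K^2h)\sum_{l=1}^mb_l-K^2\mu.$$

Take $m_0\ge4K^2/c_0$. Since $b_{l+1}\ge\gamma_{jl}$, the result follows from (4). ∎

The score $g_2$ measures convexity. Curvature of the cumulative baseline hazard can hide that convexity only if updates have a nonzero average effect, and the score $g_1$ then detects this effect.

## 3. A large deviation result

The next bound is exact in finite samples. Its product form will allow a search over all subsets with a threshold of order only $\sqrt{\log p}$.

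**Theorem 3.1.** *Assume Condition 1 and fix a resolution $m$.*

(i) *Let $J$ be disjoint from $S$. For each $j\in J$, fix one score $\zeta^{(r_j)}_{A,j}$. The probability that all these scores are significant is at most $\eta_m^{|J|}$. Each score $\xi^\theta_{jk}$ with $j\notin S$ is significant with probability at most $\eta_m$.*

(ii) *There is an absolute constant $K_0$ such that any score with $\mu(\zeta)>0$ and $n\ge K_0\kappa_m^2v(\zeta)/\mu(\zeta)^2$ is significant with probability at least $1-\eta_m$.*

*Proof.* (i) The irrelevant clocks are independent of one another and, jointly, of the outcome and the relevant clocks. For every subject, condition on the outcome, the relevant clocks and all the counts $N_k(I)$. This determines which scores are nonzero. The position of a single irrelevant update in $I$ remains uniform. The nonzero scores are therefore fair signs, independent across subjects and across $j\in J$.

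For each value of $\delta$, order the subjects by $Z$. The maximum absolute partial sum of at most $D$ fair signs exceeds $\kappa\sqrt D$ with probability at most $2e^{-\kappa^2/2}$, by the maximal form of Hoeffding's inequality. Apply this with $D=n\hat v$. Each score is significant with conditional probability at most $\eta_m$, and these events are conditionally independent. For $\xi^\theta_{jk}$, replace $I$ by $I^\theta$.

(ii) Write $\mu=\mu(\zeta)$ and $v=v(\zeta)$, so that $\mu\le v$. Choose $(y,e)$ for which the expectation defining $\mu$ has absolute value at least $3\mu/4$. The summands are bounded by one and have variance at most $v$. By Bernstein's inequality, $\hat\mu\ge\mu/2$ and $\hat v\le2v$ except with probability $2\exp(-cn\mu^2/v)$, for an absolute $c>0$. If $K_0$ is large, this probability is at most $\eta_m$ and $\mu/2>\kappa_m\sqrt{2v/n}$. ∎

## 4. Strong oracle property

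Call a set $A$ *certified* if there is a resolution at which, for every $j\in A$, at least one of $\zeta^{(1)}_{A,j}$ and $\zeta^{(2)}_{A,j}$ is significant. Let $\hat S$ be a certified set of largest cardinality. This rule does not use $s$, $\gamma$, the rates or the baseline hazard.

**Theorem 4.1 (Strong oracle).** *There is $K_1=K_1(K)$ such that, if*

$$n\ge K_1\,\frac{s^3\log(p/\varepsilon)}{\gamma^2},$$

*then $P(\hat S=S)\ge1-\varepsilon$ for every model in $\mathcal P(s,\gamma)$. On this event, any estimator fitted to the selected covariates equals its oracle version.*

*Proof.* Let $m$ be the smallest power of two with $m\ge\max(2,s,m_0)$. By (3) and Theorem 2.1, each $j\in S$ has a score $\zeta^{(r)}_{S,j}$ with $v/\mu^2\lesssim s^3/\gamma^2$. Also $\kappa_m^2\lesssim\log(p/\varepsilon)$. By Theorem 3.1(ii), $S$ is certified except with probability $s\eta_m\le\varepsilon/4$.

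Now consider $A\ne S$ with $|A|\ge s$, and put $q=|A\setminus S|$. Then $q\ge1$ and $|S\setminus A|\le q$. For each $q$ there are at most $p^q(s+1)^q\le(2p^2)^q$ such sets. By Theorem 3.1(i), each is certified at a given resolution $m$ with probability at most $(2\eta_m)^q$. The probability that any of them is certified is therefore at most

$$\sum_m\sum_{q\ge1}(4p^2\eta_m)^q\le\sum_m\frac{\varepsilon}{4m^2}\le\frac{\varepsilon}{4}.$$

Outside these two exceptional events, $\hat S=S$. ∎

The next theorem shows that dependence, nonstationarity and confounding cost only a constant factor in the worst-case sample size. It also shows that variation over time is indispensable.

**Theorem 4.2 (Optimality).** *Let $p\ge16s$ and $\gamma\le1/4$. If*

$$n\le\frac{s^3\log(p/s)}{8\gamma^2},$$

*then every estimator of $S$ has worst-case error probability at least $1/2$ over $\mathcal P(s,\gamma)$. This holds in the subclass with $\lambda_0=1$, $\nu_j=1$, $C=\infty$, no frailty, and independent uniform covariates that are redrawn at each update.*

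*If the same covariates are never updated, and $\gamma_j$ is read as $2E\operatorname{var}\{f(X_S)\mid X_{-j}\}$, then the worst-case error is at least $1-\binom ps^{-1}$ for every $n$.*

*Proof.* Put $a=\sqrt\gamma$. Partition $[0,1]^s$ into $k^s$ equal cubes and give them independent fair signs. Let $\sigma(x)$ be the sign of the cube containing $x$, and take $f(x_S)=1+a\sigma(x_S)$.

Let $x'$ be obtained from a uniform $x$ by redrawing coordinate $j$. Then $\gamma_j=2a^2\{1-E_{x,x'}\sigma(x)\sigma(x')\}$. The last expectation is nonnegative and has mean $1/k$ over the signs. So the model belongs to $\mathcal P(s,\gamma)$ with probability at least $1-2s/k$.

The $n$ subjects visit finitely many states $X_S$, which are almost surely distinct. As $k\to\infty$, these states lie in distinct cubes with probability tending to one. Hence the law of the sample, averaged over $\sigma$, converges in total variation to a product law $P_S^n$. Under $P_S$, a new independent sign is drawn at time zero and at every relevant update, and the covariate values carry no further information. It suffices to bound the average error over $S$ under $P_S^n$.

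Let $u(t)$ be the time since the last relevant update, or since zero if there has been none. The probability of surviving a length $u$ after an update is $e^{-u}\cosh(au)$. Given the clocks, the hazard is thus $H(t)=1-a\tanh\{au(t)\}$.

Let $Q$ have the same covariates and clocks and unit hazard. Since $x\log x-x+1\le(x-1)^2$ and $Eu(t)^2\le2/s^2$,

$$\mathrm{KL}(P_S,Q)=E\int_0^{Z\wedge1}(H\log H-H+1)\,dt\le\frac{2\gamma^2}{s^2}.$$

By Fano's inequality and $\log\binom ps\ge s\log(p/s)$, the average error is at least

$$1-\frac{2n\gamma^2/s^2+\log2}{s\log(p/s)}\ge\frac12.$$

Without updates, the limiting law $P_S$ does not depend on $S$. This proves the last claim. ∎

## 5. Pairwise screening algorithm

Computing $\hat S$ requires a search over subsets. We now give an efficient algorithm and then examine whether its larger sample size is necessary.

### 5.1. The algorithm

Let $\tilde S$ consist of those $j$ for which some score $\xi^\theta_{jk}$ is significant, at some resolution and for some $k$ and $\theta$. There are at most $2np^2$ such scores. Thus $\tilde S$ can be computed in $O(n^2p^2)$ expected operations, whatever the order of the interactions in $f$.

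Theorem 2.1 used windows in which no other relevant covariate is updated. We replace the indicator of that event by the first two terms of its inclusion–exclusion expansion. The remainder is negligible only for very short windows, which contain too little data. Analyticity in the window length lets us carry the signal over to longer ones.

**Lemma 5.1.** *Under Conditions 1 and 2, there are positive constants $c,c'$, depending only on $K$, such that for $m\ge\max(s,2^{14})$ and $j\in S$,*

$$\max_\theta\sum_{k\in S}\mu(\xi^\theta_{jk})\ge\frac{c\,h^2\gamma_j}{\log^6m}-c'h^3.$$

*Proof.* For $0<\theta\le1$, define

$$M_l(\theta)=\sum_{k\in S\setminus\{j\}}1\{N_k(I_l^\theta)\ge1\},\qquad R_l(\theta)=W_j^{(2)}(I_l^\theta)\{1-M_l(\theta)\}.$$

The variable $R_l(\theta)$ has mean zero and is independent of $\mathcal G_{t_l-\theta h}$, and $E|R_l(\theta)|\lesssim h$. Let $\bar Y_l$ be $Y(t_l)$ computed with $\lambda_0$ replaced by the constant $\lambda_0(t_l)$ on $I_l$. Put

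$$\Phi(\theta)=-\sum_{l=1}^mE[\bar Y_lR_l(\theta)].$$

*Step 1: the scores control $\Phi$.* Since $E[Y(t_{l-1})R_l]=0$,

$$-E[Y(t_l)R_l]=E[1\{Z\in I_l\}R_l].$$

Let $\psi(t)=1-\lambda_0(t_l)/\lambda_0(t)$ for $t\in I_l$. Then

$$E[\delta\psi(Z)1\{Z\in I_l\}\mid U,N]=\int_{I_l}Y(t)\{\lambda_0(t)-\lambda_0(t_l)\}V(w(t))\,dt.$$

On the other hand,

$$\bar Y_l-Y(t_l)=Y(t_l)(e^{\rho}-1),\qquad \rho=\int_{I_l}\{\lambda_0(t)-\lambda_0(t_l)\}V(w(t))\,dt.$$

We have $|\rho|\le K^2h^2$, and $|Y(t)-Y(t_l)|\le K^2h+1\{C\in I_l\}$ on $I_l$. So the conditional expectation above differs from $\bar Y_l-Y(t_l)$ by at most a constant times $h^2(h+1\{C\in I_l\})$.

Multiply by $R_l$, take expectations and sum over $l$. For $\theta$ on the grid, this gives

$$\Big|\Phi(\theta)-E\Big[\{1-\delta\psi(Z)\}\Big(\xi^\theta_{jj}-\sum_{k\in S\setminus\{j\}}\xi^\theta_{jk}\Big)\Big]\Big|\lesssim h^3.$$

The function $\psi$ is uniformly Lipschitz within windows, has jumps of order $h$ between them, and satisfies $\psi(1)=0$. It is therefore a mixture of the functions $1\{\cdot\le y\}$ under a signed measure of total variation $\lesssim1$. Consequently,

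$$|\Phi(\theta)|\lesssim\sum_{k\in S}\mu(\xi^\theta_{jk})+h^3. \tag{8}$$

*Step 2: $\Phi$ is analytic.* The relevant updates in $I_l\setminus I_l^\theta$ and in $I_l^\theta$ form two words. They equal given words $\omega,\omega'$, of lengths $q,q'$, with probability

$$e^{-h\nu_S}\,\nu^\omega\nu^{\omega'}\,\frac{\{(1-\theta)h\}^q(\theta h)^{q'}}{q!\,q'!},$$

where $\nu^\omega$ is the product of the rates of the letters of $\omega$.

Given the words, the relative positions in each piece are uniform order statistics, whose law does not involve $\theta$. The variable $R_l$ depends only on $\omega'$ and these positions, and $|R_l|\le1+q'$. Moreover,

$$\bar Y_l=1\{C>t_l\}G(t_{l-1})\exp\big[-h\lambda_0(t_l)\{(1-\theta)\bar V+\theta\bar V'\}\big].$$

Here $\bar V,\bar V'\in[0,K]$ are the time averages of the relative risk over the two pieces. They depend only on $\mathcal G_{t_{l-1}}$, the words and the relative positions.

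Thus $E[\bar Y_lR_l(\theta)]$ is a series of entire functions of $\theta$. For complex $|\theta|\le2$, the series is dominated by

$$e^{5K^2h}\sum_{q,q'}(1+q')\frac{(3h\nu_S)^q(2h\nu_S)^{q'}}{q!\,q'!}\lesssim1,$$

because $h\nu_S\le K$. So $\Phi$ extends analytically to the disc $|\theta|<2$, with $|\Phi|\lesssim m$ there.

*Step 3: the cubic coefficient.* Let $x=\theta h\downarrow0$ with all other quantities fixed. Write $\bar Y_l=\bar Y_l^-e^{-\rho_x}$, where

$$\rho_x=\lambda_0(t_l)\int_{I_l^\theta}V(w(t))\,dt=O(x)$$

and $\bar Y_l^-$ is $\mathcal G_{t_l-x}$-measurable. Since $E[\bar Y_l^-R_l]=0$,

$$-E[\bar Y_lR_l]=E[\bar Y_l^-(1-e^{-\rho_x})R_l].$$

The event $M_l=1$ contributes zero. The event $M_l\ge2$ contributes $O(x^4)$, since a nonzero $R_l$ then requires at least three updates in $I_l^\theta$. On $M_l=0$, apply the second identity in (6) to a window of length $x$ with constant baseline hazard. The contribution is

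$$\frac{\nu_j\lambda_0(t_l)^2x^3}{32}\,E[\bar Y_l^-\Delta_j(t_l-x)^2]\{1+O(x)\}.$$

Now use dominated convergence, the bound $\bar Y_l\ge e^{-K^2}1\{C>1\}$ and (4) to obtain

$$\frac{\Phi'''(0)}6=\frac{\nu_jh^3}{32}\sum_l\lambda_0(t_l)^2E[\bar Y_l\Delta_j(t_l)^2]\gtrsim h^2\gamma_j. \tag{9}$$

*Step 4: from the origin to the grid.* Let $\Pi$ be the Taylor polynomial of $\Phi$ of degree $d=4\log_2m$. By Step 2 and Cauchy's estimates, $|\Phi-\Pi|\lesssim m2^{-d}=h^3$ on $[0,1]$.

Markov's inequality for polynomials states that $\|\Pi'\|\le2d^2\|\Pi\|$ for any polynomial of degree at most $d$, in the supremum norm on $[0,1]$ [Borwein and Erdélyi (1995)]. Applying it three times gives $|\Phi'''(0)|\le8d^6\|\Pi\|$. Since $m\ge4d^2$, it also shows that $\|\Pi\|$ is at most twice the maximum of $|\Pi|$ on $\{1/m,\dots,1\}$. Combining these bounds with (8) and (9) proves the lemma. ∎

**Theorem 5.1 (Polynomial time).** *Assume Conditions 1 and 2. For every $n$, $P(\tilde S\subseteq S)\ge1-\varepsilon$. Put $L=\log(2+s+1/\gamma)$. There is $K_2=K_2(K)$ such that, if*

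$$n\ge K_2L^{12}\Big(s+\frac{L^6}{\gamma}\Big)^4\,\frac{\log\{p/(\gamma\varepsilon)\}}{\gamma^2},$$

*then $\{j\in S:\gamma_j\ge\gamma\}\subseteq\tilde S\subseteq S$ with probability at least $1-\varepsilon$. In particular, $P(\tilde S=S)\ge1-\varepsilon$ on $\mathcal P(s,\gamma)$.*

*Proof.* By Theorem 3.1(i), an irrelevant covariate is selected with probability at most $\sum_mp^2m\eta_m\le\varepsilon/32$.

Let $m$ be the smallest power of two above $K'(s+L^6/\gamma)$, where $K'=K'(K)$ is large. Then $\log m\lesssim L$. For $\gamma_j\ge\gamma$, the term $c'h^3$ in Lemma 5.1 is at most half the leading term. So for some $\theta$, either

$$\mu(\xi^\theta_{jj})\gtrsim\frac{h^2\gamma}{L^6},\qquad\text{or}\qquad \mu(\xi^\theta_{jk})\gtrsim\frac{h^2\gamma}{sL^6}\quad\text{for some }k\in S\setminus\{j\}.$$

By (3), the corresponding score satisfies

$$v/\mu^2\lesssim L^{12}\gamma^{-2}\max(m^3,s^2m^2)\le L^{12}m^4/\gamma^2.$$

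Also $\kappa_m^2\lesssim\log\{p/(\gamma\varepsilon)\}$. By Theorem 3.1(ii), the probability of missing any such $j$ is at most $s\eta_m\le\varepsilon/4$. ∎

### 5.2. Computational lower bounds

We consider two standard classes of procedures.

A *query algorithm of accuracy $n$* adaptively chooses bounded functions $\varphi$ of one subject's record. For each, it receives $E\varphi$ with an adversarial error of at most $\{\operatorname{var}(\varphi)/n\}^{1/2}$. These answers are at least as accurate as those of the VSTAT$(n)$ oracle of Feldman et al. (2017).

A *statistic of degree $D$* is a sum of square-integrable functions, each involving at most $D$ of the $n$ records. Degree $O(\log p)$ is the customary proxy for polynomial time [Hopkins (2018), Brennan et al. (2021)].

We allow a record to contain the covariates and clocks on all of $[0,1]$, which only strengthens the lower bounds.

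Let $s\ge4$, $p\ge s^4$ and $\gamma\le1/8$. Put $a=\sqrt{2\gamma}$, $b=\lfloor s/2\rfloor$ and $S_0=\{1,\dots,s-b\}$. For each set $B$ of $b$ further indices, we define a model $P_B$ with $S=S_0\cup B$, $\lambda_0=1$, unit rates and $C=\infty$.

A fair sign $\sigma(t)$ is drawn afresh at time zero and at each update in $S_0$. Let $M(t)$ count the updates in $B$ since the last draw. The relative risk is

$$V=1+a\sigma(t)\,1\{M(t)=0\}-\frac{a^2}{b}\,1\{M(t)\ge2\}. \tag{10}$$

Updates in $S_0$ create heterogeneity and updates in $B$ remove it. The small last term is chosen to cancel the marginal trace of this removal. We have $V\in[1/2,3/2]$. Also $\gamma_j\ge a^2$ for $j\in S_0$, and $\gamma_j\ge a^2/2$ for $j\in B$, because $P\{M(t)=0\}\ge1/2$.

To put (10) in the form (1), let $U$ contain the sequence of signs and independent uniform variables $U_{jk}$. Fix an injection $\iota$ from words into $[0,1)$. After its $k$th update, a relevant covariate equals $k$ plus the fractional part of $U_{jk}+\iota(w)$, where $w$ is the word just after that update. For $k=0$, use the empty word. An irrelevant covariate equals $k+U_{jk}$.

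From $(X_S(t),U)$ one can recover the word stored in each coordinate, and the longest of these is $w(t)$. Thus $V$ is a function of $(X_S(t),U)$, and $P_B\in\mathcal P(s,\gamma)$. Given the clocks and signs, the observed fractional parts are independent and uniform. They carry no information and may be ignored.

The law of $(Z,N_{S_0})$ is the same for all $B$. Let $Q$ have this law for $(Z,N_{S_0})$, with the other clocks independent of this pair. Write $\mathcal L_B=dP_B/dQ$.

**Lemma 5.2.** *There are absolute constants $c_1,K_3>0$ such that $\mathcal L_B\ge c_1$ and*

$$0\le\chi(B,B'):=E_Q[(\mathcal L_B-1)(\mathcal L_{B'}-1)]\le\frac{K_3\gamma^2|B\cap B'|^2}{s^4}.$$

*Proof.* Let $g(t\mid\cdot)$ denote a conditional density of $Z$ under $P_B$, with respect to Lebesgue measure on $[0,1]$ plus an atom for $\{Z>1\}$. These densities are bounded above and below by positive absolute constants. Since

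$$\mathcal L_B=\frac{g(Z\mid N_{S_0},N_B)}{g(Z\mid N_{S_0})},$$

the first claim follows.

Put $J=B\cap B'$ and $r=|J|$. Under $Q$, given $(Z,N_{S_0},N_J)$, the variables $\mathcal L_B$ and $\mathcal L_{B'}$ are independent. Both have conditional mean $g(Z\mid N_{S_0},N_J)/g(Z\mid N_{S_0})$. Hence $\chi(B,B')\ge0$, and it suffices to prove, for every $t$ and for the atom, that

$$E\operatorname{var}\{g(t\mid N_{S_0},N_J)\mid N_{S_0}\}\lesssim a^4r^2/s^4. \tag{11}$$

Condition on $N_{S_0}$. Its points divide $[0,t]$ into gaps. Consider a gap of length $u$, and put $\ell=u+1/b$. Let $u_1,u_2$ be the times from the start of the gap to its first two updates in $B$, set to infinity if absent. Averaging over the sign, the probability of surviving the gap is $e^{-u}\Gamma$, where

$$\Gamma=\cosh\{a(u\wedge u_1)\}\exp\{a^2(u-u_2)_+/b\},\qquad 1\le\Gamma\le e^{a^2u\ell}.$$

For a failure at $t$, the last gap carries the additional factor

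$$H=1-a\tanh(au)\,1\{M(t)=0\}-(a^2/b)\,1\{M(t)\ge2\}\in(0,1].$$

Therefore $e^tg(t\mid N_{S_0},N_J)$ is a product of independent factors $E(\Gamma\mid N_J)$, one for each gap, with $E(\Gamma H\mid N_J)$ for the last. Every subproduct is at most $e$. By the Efron–Stein inequality, the variance of the product is at most $e^2$ times the sum of the variances of the factors.

A gap contains a point of $N_J$ with probability at most $ru$, and $\Gamma-1\lesssim a^2\ell^2$. Comparing with the value when it contains none gives

$$\operatorname{var}E(\Gamma\mid N_J)\lesssim a^4ru\ell^4. \tag{12}$$

For the last gap,

$$\Gamma H=1+a^2\beta+O(a^2\ell^2),\qquad \beta=-u\,1\{M(t)=0\}-b^{-1}1\{M(t)\ge2\}.$$

If this gap contains $k$ points of $N_J$, then $M(t)-k$ is Poisson with mean $(b-r)u$. Let $\beta_k$ be the resulting conditional mean of $\beta$. The choice of the last term in (10) gives the cancellation

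$$\beta_1-\beta_0=ue^{-(b-r)u}-\frac{(b-r)u}{b}\,e^{-(b-r)u}=\frac{ru}{b}\,e^{-(b-r)u}.$$

For $k\ge2$ we have $|\beta_k-\beta_0|\le\ell$, and this case has probability at most $r^2u^2$. Comparing again with $k=0$, and using $r\le b$ and $u\le1$,

$$\operatorname{var}E(\Gamma H\mid N_J)\lesssim a^4\Big\{ru\Big(\frac{r^2u^2}{b^2}+\ell^4\Big)+r^2u^2\ell^2\Big\}\lesssim a^4r^2\ell^4. \tag{13}$$

The gap containing any fixed time is stochastically bounded by the sum of two exponential variables of rate $s/2$. Its value of $\ell$ therefore satisfies $E\ell^4\lesssim s^{-4}$. Integrating over time gives $E\sum_{\mathrm{gaps}}u\ell^4\lesssim s^{-4}$. Now (12) and (13) imply (11). For the atom, take $t=1$ and omit $H$. ∎

The bound is quadratic in the overlap, which produces the extra factor of $s$. The passage from such a bound to the next theorem follows the standard arguments in the papers cited above.

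**Theorem 5.2 (Computational barrier).** *Let $s\ge4$, $p\ge s^4$ and $\gamma\le1/8$. There is an absolute constant $c>0$ with the following properties.*

(i) *Let $r$ be an integer with $1\le r<b$, and let $n\le cs^4/(r^2\gamma^2)$. For any query algorithm of accuracy $n$ making at most $q$ queries, there are a model in $\mathcal P(s,\gamma)$ and admissible answers for which it finds $S$ with probability at most $(q+1)p^{-r/2}$.*

(ii) *Let $\bar P$ be the average of $P_B^n$ over all $B$. If $nD\le cs^4\log^2p/\gamma^2$, then every statistic $\Psi$ of degree $D$ satisfies*

$$(E_{\bar P}\Psi-E_{Q^n}\Psi)^2\le2p^{-1/4}\operatorname{var}_{Q^n}(\Psi).$$

*Proof.* For fixed $B$ and uniformly random $B'$,

$$P(|B\cap B'|\ge k)\le\binom bk\Big(\frac{2b}{p}\Big)^k\le\Big(\frac{s^2}{p}\Big)^k\le p^{-k/2}. \tag{14}$$

(i) Take a maximal family $\mathcal B$ of sets with pairwise intersections of size at most $r$. By maximality and (14), $|\mathcal B|\ge(p/s^2)^{r+1}\ge s^2p^{r/2}$.

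Answer each query $\varphi$ with $E_Q\varphi$ whenever this is admissible, and truthfully otherwise. Say that $\varphi$ *exposes* $B$ if $E_Q\varphi$ is inadmissible under $P_B$. A constant query exposes nothing, so normalize $\varphi$ to have mean zero and variance one under $Q$. Then $\operatorname{var}_{P_B}(\varphi)\ge c_1$, and exposure implies $|E_Q[\varphi(\mathcal L_B-1)]|>\sqrt{c_1/n}$.

Suppose that $k\ge1$ members of $\mathcal B$ are exposed. Sum these inequalities with appropriate signs, and apply the Cauchy–Schwarz inequality and Lemma 5.2. For small $c$,

$$\frac{c_1k^2}{n}\le\frac{K_3\gamma^2}{s^4}(kb^2+k^2r^2)\le\frac{c_1}{2n}\Big(\frac{kb^2}{r^2}+k^2\Big).$$

Hence $k\le s^2$.

Fix the algorithm's random choices and run it with the answers $E_Q\varphi$. At most $qs^2$ sets are exposed. For all other $B\in\mathcal B$, the algorithm gives the same output, which is correct for at most one of them. Its average success probability is thus at most $(qs^2+1)/|\mathcal B|\le(q+1)p^{-r/2}$.

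(ii) Write $\mathcal L_{B,i}$ for the likelihood ratio of the $i$th record. Then

$$\frac{d\bar P}{dQ^n}=\sum_{F\subseteq\{1,\dots,n\}}E_B\prod_{i\in F}(\mathcal L_{B,i}-1).$$

These terms are orthogonal under $Q^n$, and those with $|F|>D$ are orthogonal to $\Psi$. By the Cauchy–Schwarz inequality, it suffices to bound

$$E_{B,B'}\sum_{d=1}^D\binom nd\chi(B,B')^d$$

by $2p^{-1/4}$.

Put $x=K_3n\gamma^2/s^4$. The sum vanishes if $B\cap B'$ is empty. If $|B\cap B'|=k$, then since $d!\le D^d$, it is at most

$$\sum_{d=1}^D\frac{(xk^2)^d}{d!}\le\sum_{d\ge1}\frac{(Dxk^2)^d}{(d!)^2}\le e^{2k\sqrt{Dx}}\le p^{k/4},$$

provided $c$ is small. By (14), the expectation is at most $\sum_{k\ge1}p^{-k/4}\le2p^{-1/4}$. ∎

By part (i), a number of queries polynomial in $p$ is insufficient whenever $s\to\infty$ and $n=o(s^4/\gamma^2)$. Part (ii) also captures the factor $\log p$: degree $O(\log p)$ is insufficient whenever $n=o(s^4\log p/\gamma^2)$.

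Part (ii) concerns testing. Above the threshold of Theorem 4.1, any successful selector yields a test of $\bar P$ against $Q^n$: check on fresh subjects whether its output is certified and contains an index outside $S_0$.

## 6. Discussion

Under exogenous timing, the strong oracle property needs no model for the relative risk or for the covariate values. The required sample size is of order $s^3\log p/\gamma^2$. Polynomial time is achieved with one more factor of $s$, up to logarithms, when $\gamma\ge1/s$. If a log-linear model is correct and the design is well conditioned, penalized partial likelihood needs far fewer subjects. Our constants and logarithmic factors have not been optimized.

Two of the assumptions cannot simply be removed. The first is proportionality. Take $s=1$, $X_j=N_j$, a fair latent sign $\sigma$ and $a\le1/3$. Let the survival function be $e^{-t}(1+a\sigma t)$ until the first relevant update, and let the hazard be one afterwards. That update changes every subject's hazard, yet $Z$ is independent of all the clocks.

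The second is that censoring does not track the current covariates. In the proof of Theorem 4.2, add the censoring hazard $2-f(X_S(t))$. In the limiting model, $Z$ is independent of the covariates and $\delta$ is an independent fair coin, so no sample size suffices.

Theorem 5.2 is proved for two classes of procedures, and we have not proved hardness for all polynomial-time algorithms. The computational threshold for $\gamma$ much smaller than $1/s$ remains open. So does the extension to update rates that depend on the subject's condition.
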